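# The Typical Order of Newton's Method at a Nonsingular Analytic Zero

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficiency comparisons with Newton's method depend on its actual order of convergence, which the classical theory only bounds from below. We determine the possible orders at a nonsingular zero of a real analytic system in $n$ unknowns. Unless the method terminates in a fixed number of steps from all nearby points, it has one and the same exact R-order $\rho$ from almost every nearby starting point. The number $\rho$ is an algebraic integer of degree at most $n$, and none of its conjugates exceeds it in modulus; that is, it is a weak Perron number. Conversely, every weak Perron number $\rho\ge2$ occurs for a polynomial system in some dimension. The direct statement holds for every analytic iteration with nilpotent derivative at its fixed point, and extends the Favre–Jonsson theorem on attraction rates from dimension two to all dimensions. Exceptional starting points cannot be avoided: for one polynomial minimization problem in the plane, every real number in $[2,3]$ is an R-order.

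**Key words:** Newton's method, order of convergence, superattracting fixed point, valuation, Perron number

## 1 Introduction

We consider the local behavior of Newton's method

$$x_{k+1}=\Phi(x_k),\qquad \Phi(x)=x-F'(x)^{-1}F(x), \tag{1.1}$$

for a system $F(x)=0$, $x\in\mathbb R^n$. Unconstrained minimization is the case $F=\nabla f$. We make three assumptions.

**Assumption 1.** $F(x^*)=0$ and $F'(x^*)$ is nonsingular.

**Assumption 2.** $F$ is real analytic near $x^*$.

**Assumption 3.** No iterate $\Phi^k$ is constant near $x^*$.

The last assumption only excludes problems, such as linear ones, that are solved exactly in a fixed number of steps. Put $e_k=\|x_k-x^*\|$. A nonterminating sequence converging to $x^*$ has *exact R-order* $\rho$, respectively *exact Q-order* $\alpha$, if

$$|\ln e_k|^{1/k}\to\rho,\qquad\text{respectively}\qquad \ln e_{k+1}/\ln e_k\to\alpha \tag{1.2}$$

(compare [17]). The ratio in (1.2) measures the progress of one step. The R-order is the limit of the geometric means of these ratios.

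Deng and Wang [8] proved that a Newton-PCG algorithm is more efficient than Newton's method when the latter converges precisely quadratically. Zhong [21] allowed the progress of Newton's method to vary between two exponents, and scheduled the PCG steps from the progress last observed. Both analyses take the speed of Newton's method as a hypothesis. This leaves a basic question: does Newton's method have a definite order, and which numbers can it be?

If a system of monomial error inequalities is given, spectral radii yield lower bounds on R-orders (Schmidt [19]). They do not show that an exact order exists. The closest result comes from complex dynamics. For a superattracting holomorphic germ of $\mathbb C^2$ whose Jacobian is not identically zero, Favre and Jonsson [10] proved that the vanishing orders of the iterates grow like $\rho^k$, with $\rho$ a quadratic integer, and that this rate governs typical orbits. Gignac and Ruggiero [12] refined their result. These proofs use the tree structure of the space of valuations in dimension two, and we know of no corresponding theorem for $n\ge3$.

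Algebraicity is not automatic in problems of this kind. The degree growth rate of a rational map can be transcendental [2]. For polynomial maps, Dang and Favre [7] obtained algebraicity under a spectral gap condition.

Under Assumptions 1–3 we prove the following. A *weak Perron number* is a real algebraic integer $\rho\ge1$ whose conjugates all have modulus at most $\rho$.

1. From almost every nearby starting point, Newton's method has the same exact R-order. It is a weak Perron number of degree at most $n$ (Theorem 4.1).
2. As $F$ and $n$ vary, the orders so obtained are exactly the weak Perron numbers $\rho\ge2$ (Theorem 5.1).
3. Over all nearby starting points, a fixed problem has only finitely many finite exact Q-orders, all algebraic. Its exact R-orders can nevertheless fill an interval (Theorems 6.1 and 6.2).

The idea of looking for an eigenvaluation is due to Favre and Jonsson. We replace their tree by finite polyhedra and show that the resulting approximate eigenvalues become exact. A separate argument, on an invariant analytic set, passes from vanishing orders to actual errors. We do not extend the normal forms of [10], or the convergence of $\rho^{-k}\ln e_k$ proved there.

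## 2 A bound for the largest error

Put $x^*=0$. Sections 2–4 use only the following property, which (1.1) has because $\Phi'(0)=0$.

**(H)** $\Phi$ is real analytic near $0\in\mathbb R^n$, $\Phi(0)=0$, $\Phi'(0)$ is nilpotent, and no iterate $\Phi^k$ vanishes identically.

We use the maximum norm on $\mathbb C^n$. After a real linear change of variables, there is $R\in(0,1)$ such that $\Phi$ is holomorphic near the polydisc $\|x\|\le R$ and satisfies $\|\Phi(x)\|\le\|x\|/2$ on it.

Let $\mathcal O$ be the ring of convergent complex power series at $0$, with maximal ideal $\mathfrak m$, and let $\operatorname{ord}$ be the order of vanishing. Let $\mathfrak a_k$ be the ideal generated by the components of $\Phi^k$, and let $c_k$ be their least order. Then $c_{k+l}\ge c_kc_l$ and $c_n\ge2$. Hence

$$\rho:=\lim_k c_k^{1/k}=\sup_k c_k^{1/k}\in(1,\infty]. \tag{2.1}$$

The Schwarz lemma gives

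$$\|\Phi^k(x)\|\le R(\|x\|/R)^{c_k}. \tag{2.2}$$

Define

$$L_k=-\ln\max_{x\in\mathbb C^n,\ \|x\|\le R/2}\|\Phi^k(x)\|,\qquad \bar\rho=\limsup_k L_k^{1/k}.$$

The sequence $L_k$ increases, and $\rho\le\bar\rho$ by (2.2). The reverse inequality needs an argument, because the leading coefficients of $\Phi^k$ might be extremely small.

Call a prime ideal $\mathfrak p\ne\mathfrak m$ *admissible* if either $\mathfrak p=0$, or

$$f\in\mathfrak p\iff f\circ\Phi\in\mathfrak p\qquad(f\in\mathcal O).$$

Its zero set $Z$ is invariant under $\Phi$ and has dimension $d\ge1$. Put $A=\mathcal O/\mathfrak p$, with fraction field $\mathbb K$.

By the local parametrization theorem, there is a linear map $z:\mathbb C^n\to\mathbb C^d$ that makes $Z$ a finite branched covering of a neighborhood of $0$, and makes $A$ finite over $\mathbb C\{z\}$. There is also a nonzero $\delta\in\mathbb C\{z\}$, a product of discriminants, such that the covering is unbranched where $\delta\ne0$ and $\delta\,\partial f/\partial z_i\in A$ for all $f\in A$. If $\mathfrak p=0$, take $z=x$ and $\delta=1$. For nonzero $u\in A$, let $o(u)$ be the vanishing order of its field norm $N(u)\in\mathbb C\{z\}$.

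The $d\times d$ matrices $J_l=\partial(z\circ\Phi^l)/\partial z$ over $\mathbb K$ satisfy

$$J_{k+l}=(J_k\circ\Phi^l)J_l. \tag{2.3}$$

The compositions make sense because $\delta\circ\Phi^l\neq0$ in $A$. No $J_l$ is zero, since $z\circ\Phi^l$ is nonconstant on $Z$. By (2.3) the ranks do not increase, so they equal some $r\ge1$ for all $l\ge q$, with $q\ge1$. By the chain rule, $\partial\Phi^l/\partial z$ has the same rank as $J_l$.

**Theorem 2.1** *Assume (H), and let $\mathfrak p$ be admissible. Let $l\ge1$, let $D$ be a nonzero $r\times r$ minor of $J_{q+l}$, and put $u=\delta^rD\cdot(\delta\circ\Phi^l)\in A\setminus\{0\}$. Then*

$$\bar\rho^{\,l}\le\kappa\,(o(u)+1), \tag{2.4}$$

*where $\kappa$ depends only on $n$. In particular, taking $\mathfrak p=0$ gives $\rho\le\bar\rho<\infty$.*

**Proof.** We follow the size of a ball contained in successive images, a device used for maps of projective space in [11]. We work in a small ball $W$ about $0$, which may depend on $l$. A *sheet of radius $s$* is a holomorphic map $\sigma:B(a,s)\to Z$ with $z\circ\sigma=\mathrm{id}$.

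*Step 1.* For fixed nonzero $v\in A$, all sheets sufficiently near $0$ satisfy

$$\sup_{B(a,s/2)}|v\circ\sigma|\ge c\,s^{o(v)} \tag{2.5}$$

with a constant $c>0$. Indeed, some derivative of $N(v)$ of order $o(v)$ is bounded away from zero near $0$. Cauchy's estimate therefore gives (2.5) for $N(v)$. The quotient $N(v)/v$ belongs to $A$ and is bounded.

*Step 2.* We claim that for every sheet $\sigma$ in $W$ of sufficiently small radius $s$, there is a sheet $\sigma'$ in $W$ of radius $s^{\kappa(o(u)+1)}$ such that

$$\Phi^q(\operatorname{im}\sigma')\subset\Phi^{q+l}(\operatorname{im}\sigma). \tag{2.6}$$

Put $\eta=s^{o(u)+1}$. Call a quantity *moderate* if it is bounded below by a power of $\eta$ whose exponent depends only on $n$. Multiplicative constants, which may depend on $l$, are absorbed by taking $s$ small.

We use the following quantitative inverse function theorem. Let $G$ be a bounded holomorphic map into $\mathbb C^j$, defined on a ball of moderate radius in $\mathbb C^j$, $j\le n$, with $|\det G'|$ moderate at the center. Then $G$ maps an open set containing a concentric ball of moderate radius biholomorphically onto a ball of moderate radius about the image of the center. This follows from the usual contraction proof: Cauchy's estimates and Cramer's rule bound $G'$, $G''$ and the inverse of $G'$ at the center by powers of $1/\eta$.

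By (2.5), choose $b\in B(a,s/2)$ with $\delta(b)\ne0$ and $|u(\sigma(b))|\ge\frac c2s^{o(u)}$. Put $y=\Phi^l(\sigma(b))$. Since $\delta$ and $\delta^rD$ are bounded,

$$|D(\sigma(b))|\ge\eta,\qquad|\delta(z(y))|\ge\eta.$$

Thus $\delta$ has no zero on $B(z(y),\eta^2)$, and there is a sheet $\tau$ over this ball passing through $y$. The map $\varphi=z\circ\Phi^l\circ\sigma$ sends $B(b,\eta^4)$ into this ball, by Cauchy's estimate. Uniqueness of lifts gives $\Phi^l\circ\sigma=\tau\circ\varphi$ there.

The map $T=\Phi^q\circ\tau$ has rank at most $r$ everywhere. Let $T_I$ consist of the $r$ components of $z\circ T$ that correspond to the rows of $D$. Then $D(\sigma(b))$ is a minor of $(T_I\circ\varphi)'(b)$. By the Cauchy–Binet formula, some $r\times r$ minor of $T_I'(z(y))$ is moderate in modulus.

Append $d-r$ coordinate functions to $T_I$ to obtain a map $\chi$ to which the inverse function theorem applies. The first $r$ coordinates are linear functions of $T\circ\chi^{-1}$, and this map has rank at most $r$. It is therefore independent of the remaining coordinates. Hence there is a ball $B_1$ about $z(y)$, of moderate radius, on which

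$$T_I(\zeta)=T_I(\zeta')\ \Longrightarrow\ T(\zeta)=T(\zeta'). \tag{2.7}$$

Now restrict $T_I\circ\varphi$ to the $r$-dimensional coordinate plane through $b$ given by the columns of $D$. Take a ball of moderate radius in this plane that $\varphi$ maps into $B_1$. By the inverse function theorem, its image contains a ball of moderate radius about $T_I(z(y))$. That ball contains $T_I(B_2)$ for a ball $B_2\subset B_1$ about $z(y)$ of moderate radius.

By (2.7), every point of $T(B_2)$ has the form $T(\varphi(b'))=\Phi^{q+l}(\sigma(b'))$. So $\sigma'=\tau|_{B_2}$ satisfies (2.6). Shrink $B_2$ to radius $\eta^\kappa$, with $\kappa\ge3$. Then $\sigma'$ stays within $O(\eta)$ of $y\in\frac12W$, so it lies in $W$. This proves the claim.

*Step 3.* Iterating the claim gives sheets $\sigma_i$ of radii $s_i$, with

$$\ln s_i=[\kappa(o(u)+1)]^i\ln s_0,\qquad \Phi^q(\operatorname{im}\sigma_i)\subset\Phi^{q+il}(W).$$

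Apply (2.5) to a component of $\Phi^q$ that is nonzero in $A$. It gives $L_{q+il}=O([\kappa(o(u)+1)]^i)$. Since $L_k$ increases, (2.4) follows. ∎

## 3 An eigenvalue problem

A *semivaluation* will mean a map $v:\mathcal O\to[0,\infty]$ satisfying

$$v(fg)=v(f)+v(g),\qquad v(f+g)\ge\min\{v(f),v(g)\},$$

together with $v(0)=\infty$, $v(\mathbb C^*)=0$ and $0<v(\mathfrak m)<\infty$. The value of an ideal is the least value of its elements. Semivaluations are ordered and topologized pointwise, and $v\ge v(\mathfrak m)\operatorname{ord}$. Put $\Phi_*v(f)=v(f\circ\Phi)$. This is a semivaluation whenever $v(\mathfrak a_1)<\infty$.

A *model* is a projective birational morphism $\pi:X\to\mathbb C^n$, with $X$ smooth, which is an isomorphism away from $0$, makes $\mathfrak m$ locally principal, and has a simple normal crossing divisor $\sum E_i$ as its fiber over $0$. It *resolves* an $\mathfrak m$-primary ideal if it makes that ideal locally principal. By Hironaka's theorem, any finitely many such ideals are resolved by some model.

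Take a component of an intersection of some of the $E_i$, and give their local equations positive weights $a_1,\dots,a_j$, where $j\le n$. The associated *monomial valuation* assigns to $f\ne0$ the least weight in the expansion of $f\circ\pi$ along that component. Its finite values lie in $\mathbb Na_1+\dots+\mathbb Na_j$. The monomial valuations of $\pi$ with $v(\mathfrak m)=1$ form a compact polyhedron $\Delta_\pi$.

We use three published facts.

**(V1) Retraction** ([5, §1], [15, §§3–4]). There is a continuous, positively homogeneous retraction $r_\pi$ from the semivaluations onto the monomial valuations of $\pi$. It satisfies $r_\pi v\le v$. For every $\mathfrak m$-primary ideal $\mathfrak b$ resolved by $\pi$,

$$v(\mathfrak b)=r_\pi v(\mathfrak b)=\sum_i a_i\operatorname{ord}_{E_i}(\mathfrak b),$$

where the $a_i$ are the at most $n$ weights of $r_\pi v$.

**(V2) Izumi's inequality** ([14], [18]). A divisorial valuation centered at the maximal ideal of an analytic local domain is at most a constant times the order function of that ideal. Likewise, $\mu\le C_\mu\operatorname{ord}$ on $\mathcal O$ for every monomial valuation $\mu$ (see also [15]).

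**(V3) Uniform approximation** ([9, Theorem A]). For a monomial valuation $\mu$, put $\mathfrak b_t=\{f:\mu(f)\ge t\}$. There is $t_0\geq 0$ such that $\mathfrak b_{jt}\subset(\mathfrak b_{t-t_0})^j$ for all integers $j\ge1$ and all finite values $t>t_0$ of $\mu$. These ideals are $\mathfrak m$-primary, so the statement passes from the algebraic local ring to $\mathcal O$.

Applying (V3) to high powers of a function shows that, for any semivaluation $v$,

$$v(\mathfrak b_{t-t_0})\ge t-t_0\quad\Longrightarrow\quad v\ge(1-t_0/t)\mu. \tag{3.1}$$

**Lemma 3.1** *Under (H), for every model $\pi$ there are $\mu\in\Delta_\pi$ and $\lambda\in[1,\rho]$ with $r_\pi\Phi_*\mu=\lambda\mu$.*

**Proof.** The polyhedron $\Delta_\pi$ is known to be contractible [20]. We recall a proof by a homotopy of Berkovich's type [3]. For $v\in\Delta_\pi$ and $1\le t<\infty$, put

$$v_t(f)=\min_\beta\{v(\partial^\beta f)+t|\beta|\},\qquad v_\infty=v.$$

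This is a semivaluation: it is the Gauss extension of $v$, with weight $t$ on new variables $y$, applied to $f(x+y)$. We have $v_t(\mathfrak m)=1$ and $v_1=\operatorname{ord}$. Only indices with $|\beta|\le\operatorname{ord}f$ matter, so $v_t(f)$ is continuous in $(v,t)\in\Delta_\pi\times[1,\infty]$. Thus $r_\pi v_t$ contracts $\Delta_\pi$ to a point.

By the Lefschetz theorem, the continuous self-map $v\mapsto r_\pi\Phi_*v/v(\mathfrak a_1)$ of $\Delta_\pi$ has a fixed point $\mu$. Put $\lambda=\mu(\mathfrak a_1)\ge1$. By (V1), $\Phi_*\mu\ge\lambda\mu$. Iterating and using (V2), we get

$$\lambda^k\le\mu(\mathfrak a_k)\le C_\mu c_k. \tag{3.2}$$

Hence $\lambda\le\rho$. ∎

The next theorem shows that a sufficiently fine model gives the exact eigenvalue.

**Theorem 3.2** *Under (H), there is a monomial valuation $\mu$ with $\mu(\mathfrak m)=1$ and $\Phi_*\mu\ge\rho\mu$. Consequently, for some $\gamma>0$,*

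$$\gamma\rho^k\le c_k\le\rho^k\qquad(k\ge0). \tag{3.3}$$

*The sequence $\mu_k=\rho^{-k}\Phi^k_*\mu$ increases to a semivaluation $\nu$ with $\Phi_*\nu=\rho\nu$.*

**Proof.** By Theorem 2.1, $\rho$ is finite. Given $K\ge n$, choose an integer $M>\rho^K$ and a model resolving $\mathfrak a_j+\mathfrak m^M$ for $0\le j\le K$. Take $\mu$ and $\lambda$ from Lemma 3.1. By (V1),

$$\min\{\mu(\mathfrak a_{j+1}),M\lambda\}=\lambda\min\{\mu(\mathfrak a_j),M\}.$$

Since $\lambda^j<M$ for $j\le K$, induction gives

$$\mu(\mathfrak a_j)=\lambda^j\qquad(0\le j\le K). \tag{3.4}$$

As $\mu\ge\operatorname{ord}$, it follows that

$$c_K^{1/K}\le\lambda\le\rho. \tag{3.5}$$

Independently of $K$, fix an integer $M_0>\rho^n$ and a model $\pi_0$ resolving $\mathfrak a_j+\mathfrak m^{M_0}$ for $0\le j\le n$. By (3.4), the values of $\mu$ on these ideals form the vector $(1,\lambda,\dots,\lambda^n)\in\mathbb R^{n+1}$.

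By (V1) for $\pi_0$, this vector is a combination of at most $n$ vectors from a fixed finite list. It therefore lies in one of finitely many fixed hyperplanes. So $\lambda$ belongs to a finite set independent of $K$. By (3.5) and (2.1), $\lambda=\rho$ for large $K$.

Now (3.3) follows from (3.2) and (2.1). The inequality $\Phi_*\mu\ge\rho\mu$ makes $\mu_k$ increasing, and

$$1\le\mu_k(\mathfrak m)\le C_\mu c_k\rho^{-k}\le C_\mu.$$

Thus the pointwise limit $\nu$ is a semivaluation. Finally, $\Phi_*\mu_k=\rho\mu_{k+1}$ gives $\Phi_*\nu=\rho\nu$. ∎

**Theorem 3.3** *Under (H), $\rho$ is a weak Perron number of degree at most $n$.*

**Proof.** We construct a single monomial valuation whose values contain an entire geometric progression of ratio $\rho$.

*Step 1: algebraic relations.* Call $g_1,\dots,g_s\in\mathfrak m$ *independent* if the values $w_i=\nu(g_i)$ are finite and, for every nonzero polynomial $P$, the value $\nu(P(g))$ is the least $w$-weight of a monomial of $P$.

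A single element of $\mathfrak m$ with finite value is independent. Also $s\le n$. Indeed, the monomials in $g$ of weight less than $T$ are linearly independent modulo $\mathfrak m^{\lceil T\rceil}$, and their number grows like $T^s$, while the quotient has dimension $O(T^n)$.

Fix an independent family with $s$ maximal, and put $h_i=g_i\circ\Phi$. By maximality, $(g,h_i)$ is not independent. Keeping only the terms of least weight in a polynomial that shows this, we obtain a nonzero weighted homogeneous polynomial $P_i(X,Y)$, of some weight $D_i$, such that

$$p_i:=P_i(g,h_i)\quad\text{satisfies}\quad\nu(p_i)>D_i.$$

*Step 2: rigidity.* Suppose a semivaluation $v\le\nu$ satisfies $v(g_j)=w_j$ for all $j$, and $v(p_i)>D_i$. We claim that

$$v(h_i)=\rho w_i. \tag{3.6}$$

For any polynomial $Q$, the value $v(Q(g))$ is at least the least weight in $Q$, and at most $\nu(Q(g))$. Hence $v$ and $\nu$ agree on $\mathbb C[g]$.

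Write $P_i=\sum_jQ_j(X)Y^j$. If $v(h_i)=\rho w_i-\varepsilon$ with $\varepsilon>0$, then the nonzero terms $Q_j(g)h_i^j$ have the distinct values $D_i-j\varepsilon$. Their sum has value at most $D_i$, a contradiction. This proves (3.6).

*Step 3: a monomial valuation to which Step 2 applies at every iteration.* Since $\mu_k$ increases to $\nu$, we can choose $K$, and then $t$ as in (V3), so that

$$(1-t_0/t)\mu_K(p_i)>D_i\quad\text{for all }i. \tag{3.7}$$

Take an integer $M$ exceeding all $w_j$ and all $\rho^KD_i$. Choose a model $\pi$ resolving $\mathfrak b_{t-t_0}$ and the ideals $(f)+\mathfrak m^M$, where $f$ runs over the $g_j$ and the $p_i\circ\Phi^k$ with $0\le k<K$. Put

$$\theta=r_\pi\nu,\qquad\theta_k=\rho^{-k}\Phi_*^k\theta.$$

By (V1), we have $\theta_k\le\nu$ for all $k$, $\theta(g_j)=w_j$ for all $j$, and $\theta_k(p_i)>D_i$ for $k<K$. Moreover,

$$\theta(\mathfrak b_{t-t_0})=\nu(\mathfrak b_{t-t_0})\ge\mu(\mathfrak b_{t-t_0})\ge t-t_0.$$

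By (3.1), $\theta_k\ge(1-t_0/t)\mu_k$. With (3.7), this gives $\theta_k(p_i)>D_i$ for $k\ge K$ as well.

Since $\theta_{k+1}(g_i)=\theta_k(h_i)/\rho$, Step 2 and induction show that $\theta_k(g_i)=w_i$ for all $i$ and $k$. If $a_1,\dots,a_j$ are the weights of $\theta$, we conclude that

$$\rho^kw_1=\theta(g_1\circ\Phi^k)\in\mathbb Na_1+\dots+\mathbb Na_j\qquad(k\ge0). \tag{3.8}$$

*Step 4: conclusion.* By (3.8), the additive group $\mathbb Z[\rho]w_1$ is finitely generated, of rank at most $j\le n$. So $\rho$ is an algebraic integer of degree at most $n$.

Let $\rho'$ be a conjugate of $\rho$. Extend the $\mathbb Q$-linear map $P(\rho)w_1\mapsto P(\rho')$, $P\in\mathbb Q[X]$, to a $\mathbb Q$-linear map $\ell$ on the span of the $a_i$. The coefficients in (3.8) are nonnegative, so

$$|\rho'|^k=|\ell(\rho^kw_1)|\le\Big(\max_i\frac{|\ell(a_i)|}{a_i}\Big)\rho^kw_1.$$

Letting $k\to\infty$ gives $|\rho'|\le\rho$. ∎

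## 4 The convergence speed from almost every starting point

**Theorem 4.1** *Let $\Phi$ satisfy (H); in particular, $\Phi$ may be the Newton map under Assumptions 1–3. Then the number $\rho>1$ in (2.1) is a weak Perron number of degree at most $n$. There are $\gamma>0$ and a neighborhood $U$ of $0$ in $\mathbb R^n$ such that, in the norm of Section 2:*

*(a) for every $x_0\in U$, $\ e_k\le R(e_0/R)^{\gamma\rho^k}$;*

*(b) for Lebesgue almost every $x_0\in U$, the iteration has exact R-order $\rho$.*

**Proof.** The first assertion is Theorem 3.3, and (a) follows from (2.2) and (3.3). For (b), we first prove that $\bar\rho=\rho$.

The ideal $\mathfrak p=\{f:\nu(f)=\infty\}$ is prime, and it is admissible because $\Phi_*\nu=\rho\nu$. Use the notation of Section 2 for this ideal. The semivaluation $\nu$ induces a valuation of $\mathbb K$, still satisfying $\nu(f\circ\Phi)=\rho\nu(f)$.

The matrix $\Lambda^rJ_q$ of $r\times r$ minors has rank one. Write it as $ab^T$, with vectors $a,b$ over $\mathbb K$, and put $h=(b\circ\Phi^q)^Ta$. By (2.3),

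$$\Lambda^rJ_{(j+1)q}=(a\circ\Phi^{jq})\,b^T\prod_{i=0}^{j-1}h\circ\Phi^{iq}.$$

Here $h\ne0$, because $J_{2q}$ has rank $r$. Fix a nonzero entry of $a$ and one of $b$. For $l=jq$ they give a nonzero minor $D$ of $J_{q+l}$ with $\nu(D)=O(\rho^l)$, since $\rho>1$. Thus the element $u$ of Theorem 2.1 satisfies $\nu(u)=O(\rho^l)$.

The order valuation of $\mathbb C\{z\}$ has finitely many extensions to $\mathbb K$. They are divisorial and centered at the maximal ideal of $A$, and $o(u)$ is a fixed positive linear combination of their values at $u$. By (V2),

$$o(u)\le C\operatorname{ord}_A(u)\le C\nu(u)=O(\rho^l),$$

with constants independent of $l$. Theorem 2.1 now gives $\bar\rho^{\,l}=O(\rho^l)$ for $l=q,2q,\dots$. Hence $\bar\rho=\rho$.

It remains to pass to real starting points. Let $I=[-R/4,R/4]$. In the disc $|\zeta|<R$ slit along $I$, harmonic measure seen from a point with $|\zeta|=R/2$ dominates a fixed multiple $c>0$ of Lebesgue measure on $I$. So every negative subharmonic function $\psi$ near the closed disc satisfies

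$$\psi(\zeta)\le c\int_I\psi\qquad(|\zeta|=R/2).$$

The function $\psi_k=\ln\|\Phi^k\|$ is negative and plurisubharmonic. Its maximum $-L_k$ on the polydisc of radius $R/2$ is attained at a point whose coordinates all have modulus $R/2$. Applying the last inequality in each variable gives

$$\int_{I^n}|\psi_k|\le c^{-n}L_k.$$

For every $\lambda>\rho=\bar\rho$, the series $\sum_k\lambda^{-k}|\psi_k|$ is therefore integrable on $I^n$, and hence finite almost everywhere. Letting $\lambda$ decrease to $\rho$ along a sequence, we get $\limsup_k|\ln e_k|^{1/k}\le\rho$ for almost every $x_0\in I^n$. Part (a) gives the matching lower limit. ∎

We call $\rho$ the *typical order*. There are only finitely many algebraic integers of bounded degree with bounded conjugates. So in each dimension, only finitely many typical orders lie below any given bound.

## 5 The orders of Newton's method

**Theorem 5.1** *A real number is the typical order of Newton's method for some system satisfying Assumptions 1–3, in some dimension, if and only if it is a weak Perron number at least 2. The system can be taken to be polynomial with integer coefficients.*

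**Proof.** Necessity follows from Theorem 4.1 and $c_1\ge2$.

Conversely, let $\rho\ge2$ be a weak Perron number. By [6], some power of $\rho$ strictly exceeds its other conjugates in modulus. By Lind's theorem [16], this power is the spectral radius of a primitive nonnegative integer matrix. A cyclic block construction then gives an irreducible nonnegative integer matrix $C$ with spectral radius $\rho$.

We need such a matrix $B$ whose row sums are all at least 2. For $\rho=2$, take $B=(2)$. For $\rho>2$ we use a form of state splitting [1]. Approximating the Perron vector, choose a positive integer vector $v$ with $Cv\ge2v$. For each $i$, let $W_i$ be a word of $v_i$ letters, all letters in all these words being distinct.

Concatenate $C_{ij}$ copies of $W_j$, over all $j$. The result has length $(Cv)_i\ge2v_i$. Cut it into $v_i$ consecutive pieces of length at least 2, and assign these, in order, as the images of the letters of $W_i$. Let $B$ be the incidence matrix of this substitution.

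The row sums of $B$ are at least 2. The $k$-th image of a letter is a subword, of length at least $2^k$, of a concatenation of the words $W_j$. So it eventually contains a whole $W_j$, and irreducibility of $C$ implies that of $B$. The $k$-th image of $W_i$ has length $(C^kv)_i$, so $B$ has spectral radius $\rho$.

Now put

$$F(x)=x-Q(x),\qquad Q_i(x)=\prod_jx_j^{B_{ij}}, \tag{5.1}$$

and let $d_i\ge2$ be the degree of $Q_i$. Then $F'(0)=I$, and

$$\Phi=(I-Q')^{-1}(Q-Q'x),\qquad (Q-Q'x)_i=(1-d_i)Q_i.$$

Give $x_i$ the weight $w_i>0$, where $Bw=\rho w$. Then $Q_i$ has weight $\rho w_i$, and each nonzero entry $Q'_{ij}$ has weight $\rho w_i-w_j$. Expanding $(I-Q')^{-1}$ in its Neumann series gives

$$\Phi_i=(1-d_i)Q_i+\text{terms of weight greater than }\rho w_i.$$

By induction, the part of least weight in the $i$-th component of $\Phi^k$ is a nonzero monomial of weight $\rho^kw_i$. Weight and degree are comparable, so Assumption 3 holds and $c_k^{1/k}\to\rho$. ∎

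The dimension used here may exceed the degree of $\rho$. Some small instances of (5.1) are listed below.

| $F$ | typical order |
|---|---|
| $(x-y^2,\ y-z^2,\ z-x^3)$ | $12^{1/3}\approx2.289$ |
| $(x-xy,\ y-x^2y)$ | $1+\sqrt2\approx2.414$ |
| $(x-y^2,\ y-x^3)$ | $\sqrt6\approx2.449$ |
| $(x-xy,\ y-xy^2)$ | $(3+\sqrt5)/2\approx2.618$ |

Table 5.1: Typical orders of Newton's method at the origin

For gradient systems, the signature of the Hessian matters.

At a minimizer with positive definite Hessian, the typical order is an integer. In suitable coordinates, a nonquadratic analytic $f$ is $\frac12x^Tx+P$ plus higher terms, with $P\ne0$ homogeneous of degree $p+1\ge3$. Then $\Phi=(p-1)\nabla P+O(\|x\|^{p+1})$. A maximizer of $|P|$ on the Euclidean unit sphere is sent by $\nabla P$ to a nonzero multiple of itself. Hence $c_k=p^k$ and $\rho=p$.

At nondegenerate saddle points, every weak Perron number at least 2 occurs. Take $f(x,y)=y^TF(x)$, with $F$ from (5.1). Newton's method for $\nabla f=0$ updates $x$ by (1.1), and gives $y_{k+1}=O(\|x_k\|\,\|y_k\|)$. The vanishing order of its $k$-th iterate therefore lies between $c_{k-1}$ and $c_k$.

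## 6 Comparison with exceptional starting points

Analyticity restricts the progress along every orbit, including the exceptional ones.

**Theorem 6.1** *Under (H), there are a finite set $\mathcal B\subset\mathbb Z^{n+1}\setminus\{0\}$ and a constant $C$ with the following property. For every nonterminating orbit starting near $0$ and every $k$, some $b\in\mathcal B$ satisfies*

$$\Big|\sum_{j=0}^nb_j\ln e_{k+j}\Big|\le C. \tag{6.1}$$

*Consequently, the finite exact Q-orders of these orbits form a finite set of algebraic numbers of degree at most $n$.*

**Proof.** By resolution of singularities [13], [4], there is a proper modification $\pi$ of a neighborhood of $0$ on which $\mathfrak a_0,\dots,\mathfrak a_n$ are locally generated by monomials in common local coordinates $\zeta$. The preimage of a small closed ball is compact. It is covered by finitely many charts on each of which

$$\|\Phi^j\circ\pi\|\asymp|\zeta^{\beta_j}|,\qquad\beta_j\in\mathbb N^n,\quad0\le j\le n.$$

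In each chart, choose a nontrivial integer relation $\sum_jb_j\beta_j=0$. Evaluating at a preimage of $x_k$ gives (6.1).

If the exact Q-order is $\alpha<\infty$, divide (6.1) by $|\ln e_k|$ along a subsequence on which $b$ is constant. In the limit, $\sum_jb_j\alpha^j=0$. ∎

An orbit may switch between the relations (6.1). The last theorem shows that it can do so freely, even at a nondegenerate minimizer.

**Theorem 6.2** *Let*

$$f(x,y)=\tfrac12(x^2+y^2)+xy^2+\tfrac13y^3+\tfrac18x^4.$$

*For every sequence $\alpha_k\in\{2,3\}$, there are starting points arbitrarily near the local minimizer $0$ from which Newton's method satisfies $e_{k+1}\asymp e_k^{\alpha_k}$, with constants independent of $k$. In particular, every number in $[2,3]$ is an exact R-order, and some convergent nonterminating orbits have no exact R-order.*

**Proof.** The Newton map is

$$\Phi(x,y)=\nabla^2f(x,y)^{-1}(y^2+x^3,\ 2xy+y^2)^T,\qquad\nabla^2f=I+O(\|(x,y)\|).$$

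For small $\varepsilon>0$, define two regions in the strip $0<x\le\varepsilon$:

$$S_2=\{y=tx:\ -3\le t\le-\tfrac13\},\qquad S_3=\{y=sx^2:\ -2\le s\le2\}.$$

On these regions, respectively,

$$\Phi=x^2(t^2,\ 2t+t^2)+O(x^3),\qquad\Phi=x^3(1,\ 2s)+O(x^4).$$

Thus $\Phi$ maps both regions into the strip, and $\|\Phi(x,y)\|\asymp\|(x,y)\|^j$ on $S_j$.

Say that a path *crosses* $S_j$ if it lies in $S_j$ and joins its lower and upper boundaries. The two boundaries of $S_2$ are sent to points with slopes $y/x$ equal to $\frac13+O(\varepsilon)$ and $-5+O(\varepsilon)$. Those of $S_3$ are sent to points with slopes $\pm4+O(\varepsilon)$.

Along the image of a crossing path, the slope therefore runs between a value below $-3$ and a value above $\frac14$. For small $\varepsilon$, this image contains a subpath crossing $S_2$ and a subpath crossing $S_3$.

Start with a vertical segment crossing $S_{\alpha_0}$, as close to $0$ as desired, and successively select subpaths according to $\alpha_1,\alpha_2,\dots$. The nested compact parameter intervals have a common point. Its $k$-th iterate lies in $S_{\alpha_k}$ for every $k$, which proves the first assertion.

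It follows that $\ln e_{k+1}/\ln e_k=\alpha_k+O(1/|\ln e_k|)$. The errors are summable, so $|\ln e_k|\asymp\alpha_0\cdots\alpha_{k-1}$. If the indices with $\alpha_k=3$ have density $\vartheta$, the exact R-order is $2^{1-\vartheta}3^\vartheta$. If they have no density, there is no exact R-order. ∎

Thus the progress observed in past Newton steps, which [21] uses to schedule PCG steps, need not predict the next step on an individual orbit. By Theorem 4.1, its geometric mean nevertheless converges to the same weak Perron number from almost every nearby starting point.
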